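# One redundant feature makes median random forests minimax optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A median random forest splits each node at the empirical median of a feature drawn at random. With $k\ge2$ independent features, the best known bound on its error for Lipschitz regression, due to Klusowski, is polynomially larger than the minimax rate $n^{-2/(k+2)}$. We ask what happens when some features are functions of others. We show that appending one redundant column, such as the sum of the other columns, brings the unmodified forest to the minimax rate with no logarithmic loss. More generally, for a class of linear and nonlinear relations among the features and for any split probabilities, we find the exact exponent of the worst-case error over Hölder functions. It depends on the design only through which sets of features determine which others. With uniform split probabilities, Klusowski's exponent is exact if and only if some feature is not a function of the rest.

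## 1 Introduction

Much of what is known about the convergence rate of Breiman's random forests [4] comes from models in which the split direction is drawn at random. The two standard ones are the centered forest [3], which cuts at midpoints, and the median forest [6], which cuts at empirical medians. For $d$ independent uniform features and a Lipschitz regression function, Klusowski [9] bounded the mean squared error of both by $O(n^{-\alpha_d})$, where

$$\alpha_d=\alpha\Big(1-\frac1{2d}\Big),\qquad \alpha(\rho):=\frac{2\log_2\rho}{2\log_2\rho-1}.$$

He showed that this exponent is sharp for centered forests. It is below the minimax exponent $2/(d+2)$ for all $d\ge2$, which suggests that optimality requires a better rule for growing the trees.

We keep the rule and change the columns of the data matrix. Data sets often contain totals, ratios and indices computed from other columns. Such a column carries no information, and it takes splits away from the original features. What does it do to the rate?

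The training data $\mathcal D_n$ consist of $n$ independent copies of $(\mathbf X,Y)$. We write $[d]=\{1,\dots,d\}$ and $\psi_I=(\psi_j)_{j\in I}$.

**Assumption 1.** We have $\mathbf X=\psi(\mathbf Z)$ for a $C^1$ map $\psi:\mathbb R^k\to\mathbb R^d$, and the following hold.

(i) For each $B\subset[d]$ of size $k$, either $\psi_B$ is a diffeomorphism of $\mathbb R^k$, in which case $B$ is called a *basis*, or its Jacobian determinant vanishes identically. Every feature belongs to some basis.

(ii) The law $\mu$ of $\mathbf Z$ is carried by a compact set $\Omega=\{z:a_j\le\psi_j(z)\le b_j\text{ for all }j\}$, on which it has a positive continuous density.

**Assumption 2.** We have $Y=f(\mathbf X)+\varepsilon$ with $\mathbb E[\varepsilon\mid\mathbf X]=0$ and $\mathrm{Var}(\varepsilon\mid\mathbf X)=\sigma^2>0$. The function $f$ belongs to the class $\mathcal H$ defined by $|f(x)-f(x')|\le L\|x-x'\|_\infty^s$, where $0<s\le1$.

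Condition (i) holds for every linear map of rank $k$ without zero rows. It also holds for $\psi(z)=(z,\phi(z))$ with $\Omega=[0,1]^k$, whenever $\phi$ is $C^1$ near the cube and none of its partial derivatives vanishes there. To extend such a $\phi$ to $\mathbb R^k$, take a smooth $\chi$ with $0\le\chi'\le1$ that is the identity on $[0,1]$ and has range close to $[0,1]$. Then use $\phi(\chi(z_1),\dots,\chi(z_k))+\sum_i\pm(z_i-\chi(z_i))$, with the signs of the $\partial_i\phi$. Its partial derivatives are bounded away from zero, so any $k$ features form a basis.

By (i), the dimension $\mathrm{rk}(I)$ of the span of $\{\nabla\psi_j(z):j\in I\}$ does not depend on $z$. We use the usual matroid terms. A set $I$ is *independent* if $\mathrm{rk}(I)=|I|$. Its *closure* $\mathrm{cl}(I)$ is the largest superset of the same rank. A *flat* is a set equal to its closure, that is, a set containing every feature that it determines.

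**New contributions.** Let feature $j$ be split with probability $p_j$, where $\{j:p_j>0\}$ contains a basis. Put $p(F)=\sum_{j\in F}p_j$ and, for $s>0$,

$$\rho_s:=\max_{\text{flats }F\ne[d]}\Big\{p(F)+(1-p(F))\,2^{-s/(k-\mathrm{rk}F)}\Big\}<1. \tag{1}$$

The empty flat contributes $2^{-s/k}$, and $\alpha(2^{-s/k})=2s/(2s+k)$ is the minimax exponent in $k$ dimensions [16]. Let $\rho_s^\circ$ be the maximum in (1) over nonempty flats, with $\rho_s^\circ=0$ if $k=1$. We prove that the median forest $\widehat Y$, with the best choice of depth $m$ and subsample size $n_0$, satisfies

$$\min_{m,n_0}\ \sup_{f\in\mathcal H}\ \mathbb E\big[(\widehat Y(\mathbf X)-f(\mathbf X))^2\big]=n^{-\alpha(\rho_s)+o(1)}. \tag{2}$$

If $\rho_s^\circ<2^{-s/k}$, the error is $O(n^{-2s/(2s+k)})$ at every point. We also obtain the following.

(a) If $d\ge k+1$, any $k$ features form a basis and $p_j=1/d$, then the forest attains the minimax rate. One redundant feature suffices in every dimension.

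(b) If $p_j=1/d$ and $s=1$, the exponent is at least $\alpha_d$, with equality exactly when some feature is not a function of the others. This includes a matching lower bound for the median forest exponent in [9].

(c) The upper bound in (2) persists when the features are perturbed by noise of size up to the target accuracy.

(d) A single tree has exact exponent $\alpha(\sqrt{\rho_{2s}})$. For some designs the forest is minimax optimal while a single tree is polynomially slower at every depth.

The reason for (a) can be seen with the features $Z_1,Z_2,Z_1+Z_2$. A long thin node is thin along only one of them. A median cut along either of the other two halves its length. So a blind choice of feature improves the shape of the node with probability $2/3$, against $1/2$ without the third column. In higher dimensions a node can degenerate along any flat, and (1) records the cost of each possibility.

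**Related results.** Minimax rates are known for partitions whose construction responds to the shape of the node. Examples are Mondrian forests [13], their oblique versions [14], and trees with constrained cuts [1, 2]. Bettinger, Portier and Saumard [2] show that blind choices of direction produce rectangles with diverging aspect ratio. Mei, Fan, Leng and Lv [12] find a balancing drift in the split counts of greedy CART, where it comes from the regression function. Here the choice of direction sees neither the node nor the response.

Random projection trees [5, 10] and randomly rotated $k$-d trees [17] adapt to intrinsic dimension for much more general designs. These methods randomize the available directions, and their bounds lose at least a constant factor in the dimension that enters the exponent. Revelas, Boldea and Werker [15] observed in simulations that correlation between features reduces the bias of Breiman's forests. We know of no earlier exact exponent for the tuned median forest with redundant features.

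Our drift function follows the method of Eskin, Margulis and Mozes [7, 8] for controlling degenerate lattices. From [9] we take the idea of averaging the diameter over the trees before squaring it.

**Organization.** Section 2 defines the forest and describes the shape of its nodes. Section 3 proves the upper bounds and Section 4 the lower bounds. The lemmas are proved in Appendix A. Constants $c,C>0$ may depend on $\psi,\mu,p,s,L,\sigma$ and on a tolerance $\epsilon$. They do not depend on $n,n_0,m,f$, the node or the query point.

## 2 Random forests

We use the construction of Duroux and Scornet [6], with general split probabilities. Fix $m\ge1$ and $2^{m+1}\le n_0\le n$.

**Median random forest.**

1. Draw $n_0$ observations without replacement and place them in the root.
2. At each node, independently choose feature $j$ with probability $p_j$.
3. If the node holds $N$ observations, cut at the one of rank $\lfloor N/2\rfloor+1$ along feature $j$. That observation is passed to neither daughter. Query points on the cut go left.
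4. Repeat steps 2 and 3 down to depth $m$.

Let $\Theta$ denote the subsample and the feature choices. For a query point $x=\psi(z)$ with $z\in\Omega$, let $N$ be the number of observations in its terminal node. Put $W_i=1/N$ for these observations and $W_i=0$ for the others. The tree predicts $\sum_iW_iY_i$, and the forest predicts

$$\widehat Y(x)=\sum_{i=1}^n\mathbb E_\Theta[W_i]\,Y_i .$$

The algorithm uses neither $\psi$ nor $\mathbf Z$. For the analysis we regard nodes as subsets of $\Omega$. Let $\mathbf t_0\supset\dots\supset\mathbf t_m$ be the nodes containing $z$, and let $q_l=\mu(\mathbf t_l)/\mu(\mathbf t_{l-1})$. For $\Lambda\ge1$, the accumulated error of the empirical medians is measured by

$$R_l=\prod_{i=1}^l\big(1+\Lambda|2q_i-1|\big).$$

**Lemma 1.** We have $n_02^{-m}/3\le N\le n_02^{-m}$. Given the splits leading to $\mathbf t_m$, the points $\mathbf Z_i$ it holds are i.i.d. with law $\mu(\cdot\mid\mathbf t_m)$. For every $a\ge1$, $\mathbb E[R_m^a]\le\exp(2(1+\Lambda)^a)$.

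A *cell* is a set $\mathbf t=\{z:a_j\le\psi_j(z)\le b_j\text{ for all }j\}\subset\Omega$ of positive volume. We always take $a_j=\min_{\mathbf t}\psi_j$ and $b_j=\max_{\mathbf t}\psi_j$. Almost surely, every node becomes a cell when its strict inequalities are made weak. This adds a null set, and we use the same symbol for both. The *widths* of a cell are $w_j=b_j-a_j$, and $\mathrm{diam}(\mathbf t)=\max_jw_j$.

Starting from $F_0=\emptyset$, let $j_i$ be the narrowest feature outside $F_{i-1}$, with ties broken by index, and put

$$F_i=\mathrm{cl}\{j_1,\dots,j_i\},\qquad\lambda_i=w_{j_i},\qquad 1\le i\le k.$$

Then $\{j_1,\dots,j_k\}$ is a basis and $\lambda_1\le\dots\le\lambda_k$. Since $\lambda_i=\min\{\lambda:\mathrm{rk}\{j:w_j\le\lambda\}\ge i\}$, no $\lambda_i$ increases when the cell shrinks.

For each flat $F$, fix a maximal independent subset $I_F$. The *shadow* $\mathrm{sh}_F(\mathbf t)$ is the Lebesgue measure of $\psi_{I_F}(\mathbf t)\subset\mathbb R^{\mathrm{rk}F}$, with $\mathrm{sh}_\emptyset=1$. Define $V_0=1$ and

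$$V_r(\mathbf t)=\frac{\mu(\mathbf t)}{\mathrm{sh}_{F_{k-r}(\mathbf t)}(\mathbf t)},\qquad1\le r\le k.$$

Thus $V_k=\mu$. The next lemma says that $V_r$ measures the cell in its $r$ longest directions.

**Lemma 2.** Uniformly over cells, $\mathrm{diam}(\mathbf t)\asymp\lambda_k$ and $V_r(\mathbf t)\asymp\lambda_{k-r+1}\cdots\lambda_k$. In particular, $V_r(\mathbf t')\le CV_r(\mathbf t)$ whenever $\mathbf t'\subset\mathbf t$.

A constant factor lost at each split would change the exponent. We therefore need the precise effect of a split on an elongated cell.

**Lemma 3.** For every $\epsilon>0$ there are $G\ge1$ and $\eta>0$ with the following property. Let $1\le r<k$ and $\lambda_{k-r+1}(\mathbf t)\ge G\lambda_{k-r}(\mathbf t)$. Let $\mathbf t'$ be a daughter of $\mathbf t$ under a cut along feature $j$, with $|2\mu(\mathbf t')/\mu(\mathbf t)-1|\le\eta$. Then

$$\frac{V_r(\mathbf t')}{V_r(\mathbf t)}\le\begin{cases}1+\epsilon,&j\in F_{k-r}(\mathbf t),\\ \tfrac12+\epsilon,&j\notin F_{k-r}(\mathbf t).\end{cases}$$

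## 3 Main results

Put $\overline Y(x)=\sum_i\mathbb E_\Theta[W_i]f(\mathbf X_i)$. The weights do not depend on the responses, so

$$\mathbb E\big[(\widehat Y(x)-f(x))^2\big]=\underbrace{\mathbb E\big[(\overline Y(x)-f(x))^2\big]}_{\text{approximation error}}+\underbrace{\sigma^2\,\mathbb E\sum_i(\mathbb E_\Theta W_i)^2}_{\text{estimation error}}. \tag{3}$$

The weights sum to one, so $|\overline Y(x)-f(x)|\le L\,\mathbb E_\Theta[\mathrm{diam}(\mathbf t_m)^s]$. Our main estimate bounds this average.

**Theorem 1.** Under Assumption 1, for all $s>0$, $\epsilon>0$ and $z\in\Omega$,

$$\mathbb E\Big[\big(\mathbb E_\Theta[\mathrm{diam}(\mathbf t_m)^s]\big)^2\Big]\le C\max\{\rho_s^\circ+\epsilon,\ 2^{-s/k}\}^{2m}.$$

*Proof.* Write $\Phi_r=V_r^{s/r}$ for $1\le r\le k$, and $\Phi_0=1$. Consider a cell $\mathbf t$ and, for each $j$, any daughter cell $\mathbf t^j$ obtained by a cut along $j$. Put

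$$\pi_j=1+\Lambda\,|2\mu(\mathbf t^j)/\mu(\mathbf t)-1|.$$

*Step 1: one split.* Take $G$ and $\eta$ from Lemma 3, with a tolerance so small that its two bounds, raised to the power $s/r$, are at most $1+\epsilon$ and $2^{-s/r}+\epsilon$. Then take $\Lambda$ large enough for two things to hold. First,

$$\Phi_k(\mathbf t^j)/\pi_j\le2^{-s/k}\,\Phi_k(\mathbf t). \tag{4}$$

Second, $\Phi_r(\mathbf t^j)/\pi_j\le2^{-s}\Phi_r(\mathbf t)$ for all $r$ whenever $|2\mu(\mathbf t^j)/\mu(\mathbf t)-1|>\eta$. The latter is possible by Lemma 2.

Let $r<k$. If $\lambda_{k-r+1}\ge G\lambda_{k-r}$, then with $F=F_{k-r}(\mathbf t)$ these choices give

$$\sum_jp_j\frac{\Phi_r(\mathbf t^j)}{\pi_j}\le\Big(p(F)+(1-p(F))2^{-s/r}+\epsilon\Big)\Phi_r(\mathbf t). \tag{5}$$

The factor in parentheses is at most $\rho_s^\circ+\epsilon$. If instead $\lambda_{k-r+1}<G\lambda_{k-r}$, Lemma 2 gives $V_r^2\le CG\,V_{r-1}V_{r+1}$. Since $\Phi_r(\mathbf t^j)\le C\Phi_r(\mathbf t)$, there is then a constant $M$ with

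$$\sum_jp_j\frac{\Phi_r(\mathbf t^j)}{\pi_j}\le M\,\Phi_{r-1}(\mathbf t)^{\frac{r-1}{2r}}\,\Phi_{r+1}(\mathbf t)^{\frac{r+1}{2r}}. \tag{6}$$

*Step 2: a drift function.* For $0<\delta<1$, let $\Psi_r=\delta^{-r}\Phi_r$ and $\Psi=\sum_{r=1}^{k-1}\Psi_r$. Because $\frac{(r-1)^2+(r+1)^2}{2r}=r+\frac1r$, the right side of (6) multiplied by $\delta^{-r}$ equals

$$M\delta^{1/r}\,\Psi_{r-1}^{\frac{r-1}{2r}}\,\Psi_{r+1}^{\frac{r+1}{2r}}\le M\delta^{1/k}(\Psi+\Psi_k).$$

Choose $\delta$ with $kM\delta^{1/k}\le\epsilon$. Summing over $r<k$ gives, for every cell,

$$\sum_jp_j\frac{\Psi(\mathbf t^j)}{\pi_j}\le(\rho_s^\circ+2\epsilon)\Psi(\mathbf t)+\epsilon\Psi_k(\mathbf t). \tag{7}$$

*Step 3: iteration.* Fix the data and the subsample. Given $\mathbf t_0,\dots,\mathbf t_l$, the next feature has law $p$ and determines $\mathbf t_{l+1}$. Hence (4) gives $\mathbb E_\Theta[\Psi_k(\mathbf t_l)/R_l]\le C2^{-ls/k}$. By (7), the numbers $e_l=\mathbb E_\Theta[\Psi(\mathbf t_l)/R_l]$ satisfy

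$$e_{l+1}\le(\rho_s^\circ+2\epsilon)e_l+C2^{-ls/k}.$$

Also $\mathrm{diam}^s\le C\Phi_1\le C(\Psi+\Psi_k)$. So for almost every data set,

$$\mathbb E_\Theta\big[\mathrm{diam}(\mathbf t_m)^s/R_m\big]\le C\max\{\rho_s^\circ+3\epsilon,\ 2^{-s/k}\}^m. \tag{8}$$

*Step 4: removing $R_m$.* By continuity we can choose $s'\in(s,2s)$ and $\epsilon'>0$ with $(\rho_{s'}^\circ+3\epsilon')^{s/s'}\le\rho_s^\circ+\epsilon$. Apply (8) with $s'$ and $\epsilon'$, and put $a=s/(s'-s)$. Hölder's inequality and $R_m\ge1$ give

$$\begin{aligned}\mathbb E_\Theta[\mathrm{diam}(\mathbf t_m)^s]&\le\big(\mathbb E_\Theta[\mathrm{diam}(\mathbf t_m)^{s'}/R_m]\big)^{s/s'}\big(\mathbb E_\Theta[R_m^a]\big)^{1-s/s'}\\&\le C\max\{\rho_s^\circ+\epsilon,\ 2^{-s/k}\}^m\,\mathbb E_\Theta[R_m^a].\end{aligned}$$

Square this and average over the data. Lemma 1 bounds $\mathbb E[(\mathbb E_\Theta R_m^a)^2]\le\mathbb E[R_m^{2a}]$ by a constant. ∎

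### 3.1 Exactly redundant features

**Theorem 2.** Under Assumptions 1 and 2, for every $\epsilon>0$ and $x\in\psi(\Omega)$,

$$\mathbb E\big[(\widehat Y(x)-f(x))^2\big]\le C\max\{\rho_s^\circ+\epsilon,\ 2^{-s/k}\}^{2m}+3\sigma^2\,\frac{2^m}n.$$

Consequently, if $2^m\asymp n^{1-\alpha(\rho_s)}$, the error is at most $n^{-\alpha(\rho_s)+o(1)}$. If also $\rho_s^\circ<2^{-s/k}$, it is at most $Cn^{-2s/(2s+k)}$.

*Proof.* Theorem 1 bounds the approximation error. For the estimation error we argue as in [6]. Observation $i$ is subsampled with probability $n_0/n$, so Lemma 1 gives $\mathbb E_\Theta W_i\le3\cdot2^m/n$. These averaged weights sum to one, so the sum of their squares obeys the same bound. The rates follow from $\rho_s=\max\{\rho_s^\circ,2^{-s/k}\}$ by taking $\epsilon$ small. ∎

**Corollary 1 (One redundant feature suffices).** Suppose that $d\ge k+1$, that any $k$ features form a basis, and that $p_j=1/d$. If $2^m\asymp n^{k/(2s+k)}$, then for every admissible subsample size,

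$$\sup_{f\in\mathcal H}\ \sup_{x\in\psi(\Omega)}\mathbb E\big[(\widehat Y(x)-f(x))^2\big]\le Cn^{-\frac{2s}{2s+k}}.$$

This applies in particular to $\mathbf X=(Z_1,\dots,Z_k,\,Z_1+\dots+Z_k)$ with $\mathbf Z$ uniform on $[0,1]^k$.

*Proof.* For $1\le r<k$, a flat $F$ of rank $k-r$ has $k-r$ elements, so $1-p(F)\ge(r+1)/(k+1)$. The inequality $\rho_s^\circ<2^{-s/k}$ therefore follows if $(r+1)(1-2^{-s/r})$ is strictly decreasing in $r\ge1$.

With $u=1/r$ and $a=s\log2<1$, this expression is $a(1+u)\int_0^1e^{-auv}\,dv$. The weight $e^{-auv}$ decreases in $v$, so the derivative in $u$ is

$$a\int_0^1e^{-auv}\big(1-a(1+u)v\big)\,dv\ \ge\ a\Big(1-\frac{a(1+u)}2\Big)\int_0^1e^{-auv}\,dv\ >\ 0 .\qquad∎$$

| | $k=2$ | $k=3$ | $k=5$ | $k=10$ | large $k$ |
|---|---|---|---|---|---|
| Original features, bound of [6] | 0.404 | 0.293 | 0.190 | 0.101 | $1.08/k$ |
| Original features, bound of [9] | 0.454 | 0.345 | 0.233 | 0.129 | $1.44/k$ |
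| Sum appended (minimax) | 0.500 | 0.400 | 0.286 | 0.167 | $2/k$ |

*Table 1: Rate exponents of the median forest for Lipschitz regression on $[0,1]^k$. Section 4 shows that the last two rows are exact.*

**Corollary 2.** If $p_j=1/d$, then $\alpha(\rho_1)\ge\alpha_d$. Equality holds if and only if some feature lies outside the closure of the others.

*Proof.* A flat of rank $k-r$ omits at least $r$ features. Its term in (1) is therefore at most $1-r(1-2^{-1/r})/d$. The function $r(1-2^{-1/r})$ is strictly increasing and equals $1/2$ at $r=1$. Hence $\rho_1\le1-1/(2d)$, with equality exactly when some flat omits a single feature. ∎

**Remark 1.** The appended column has to involve all $k$ original features. If it misses one, Corollary 2 gives the exponent $\alpha_{k+1}$, which is worse than appending nothing. Duplicating every column leaves (1) unchanged.

**Remark 2.** Lemmas 2 and 3 are proved by compactness, so our constants are not explicit and the results concern fixed $d$. Assumption 1 allows curved surfaces and nonconvex cells. It excludes surfaces, such as a sphere, on which the rank of a set of features changes from point to point.

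### 3.2 Approximately redundant features

Exact redundancy makes the law of $\mathbf X$ singular. The next result shows that the effect persists for nearby designs that have a density on $\mathbb R^d$.

**Theorem 3.** Let $\psi$ and $\mathbf Z$ be as in Assumption 1, but let $\mathbf X=\psi(\mathbf Z)+\tau\mathbf U$, where $0<\tau\le1$ and $\mathbf U$ is uniform on $[-1,1]^d$ and independent of $\mathbf Z$. Under Assumption 2, for every $\epsilon>0$ and every $x$ in the support of $\mathbf X$,

$$\mathbb E\big[(\widehat Y(x)-f(x))^2\big]\le C(\rho_s+\epsilon)^{2m}+C\tau^{2s}+3\sigma^2\,\frac{2^m}n,$$

with $C$ independent of $\tau$.

*Proof.* On $\mathbb R^{k+d}$ consider the $3d$ features $\psi_j(z)$, $v_j$ and $\psi_j(z)+v_j$. Only those of the last kind are split.

This enlarged system satisfies Assumption 1(i). Indeed, a set of $k+d$ of its features is singular everywhere if, for some $j$, it contains all three features or neither of the two that involve $v_j$. Otherwise a set $B$ of exactly $k$ indices contributes two features each. Up to an invertible linear map, the chosen features are then $(\psi_B(z),\,v+\text{a function of }z)$. This is a diffeomorphism if $B$ is a basis, and is singular everywhere if not.

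Equip $\Omega\times[-1,1]^d$ with the law of $(\mathbf Z,\mathbf U)$. The law of $(\mathbf Z,\tau\mathbf U)$ is obtained by conditioning on the cell $\Omega\times[-\tau,\tau]^d$, which we take as the root. Lemmas 1–3 and inequalities (5) and (6) thus apply in dimension $k+d$, with constants independent of $\tau$.

Write $\lambda^{(r)}=\lambda_{k+d-r+1}$. Each $v_j$ has width at most $2\tau$, so $\lambda^{(k+1)}\le2\tau$. For each $1\le r\le k$ there are two cases.

- Suppose $\lambda^{(r)}>2G\tau$. Then the flat $F_{k+d-r}$ contains every $v_j$, so the indices of its observed features form a flat of rank $k-r$ in the original system. If $\lambda^{(r)}\ge G\lambda^{(r+1)}$, which is automatic for $r=k$, then (5) holds with a factor of at most $\rho_s+\epsilon$. Otherwise $r<k$ and (6) holds.
- Suppose $\lambda^{(r)}\le2G\tau$. Then Lemma 2 gives $\Phi_r(\mathbf t^j)\le C\tau^{s/r}\Phi_{r-1}(\mathbf t)^{(r-1)/r}$.

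Now take $\Psi=\sum_{r=1}^k\delta^{-r}\Phi_r$, with $\delta$ chosen as in Step 2. Young's inequality, applied in the second case, gives

$$\sum_jp_j\Psi(\mathbf t^j)/\pi_j\le(\rho_s+3\epsilon)\Psi(\mathbf t)+C\tau^s.$$

We may assume $\rho_s+3\epsilon<1$. Since $\Psi\le C$ at the root, iteration gives

$$\mathbb E_\Theta[\mathrm{diam}(\mathbf t_m)^s/R_m]\le C(\rho_s+3\epsilon)^m+C\tau^s .$$

This holds for every $s>0$, so Step 4 applies as before. The bound on the estimation error is unchanged. ∎

For example, in the setting of Corollary 1 with $s=1$, the error is at most $n^{-2/(k+2)+o(1)}$ whenever $\tau=O(n^{-1/(k+2)})$.

## 4 Tightness of bounds

We return to Assumptions 1 and 2 and bound both terms of (3) from below, integrated over the query point. Every flat in (1) turns out to be a real obstruction.

**Theorem 4.** For all admissible $m$ and $n_0$,

$$\sup_{f\in\mathcal H}\mathbb E\big[(\overline Y(\mathbf X)-f(\mathbf X))^2\big]\ge c\,\rho_s^{2m}/m^2.$$

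*Proof.* Fix a flat $F\ne[d]$. Let $r=k-\mathrm{rk}F$ and $K\sim\mathrm{Bin}(m,1-p(F))$. Let $\mathbf t_m$ be the terminal node of an independent $\mathbf Z\sim\mu$. We first show that, for a small constant $c_0$,

$$\mathbb P\big(\mathrm{diam}(\mathbf t_m)>h\big)\ge\tfrac12\,\mathbb P(K=i),\qquad h=c_02^{-i/r},\quad0\le i\le m. \tag{9}$$

The law of $\mathbf t_m$ does not change if all nodes of a level share one feature choice. Consider such a tree in which exactly $i$ levels use features outside $F$. Extend $I_F$ to a basis and use that basis as coordinates. Features in $F$ are constant on each fiber $\{\psi_{I_F}=\text{const}\}$, so a fiber meets at most $2^i$ terminal nodes. A node of diameter at most $h$ meets the fiber in $r$-dimensional volume at most $h^r$. By Fubini's theorem, such nodes have total mass at most $C2^ih^r\le1/2$. This proves (9).

Return to the original tree. Let $P$ be the orthogonal projection of $L^2(\mu)$ onto the functions that are constant on its terminal nodes, and identify $f$ with $f\circ\psi$. By Lemma 1, $\mathbb E\overline Y=\mathbb E[Pf]$. Hence

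$$\|f\|\,\|f-\mathbb E\overline Y\|\ge\langle f,f-\mathbb E[Pf]\rangle=\mathbb E\|f-Pf\|^2. \tag{10}$$

Consider the functions $f_j(x)=\frac L2h^s\sin(x_j/h)$, $j\in[d]$, which lie in $\mathcal H$. Let $\mathbf t$ be a cell with $\mathrm{diam}(\mathbf t)>h$, and take $j=j_k(\mathbf t)$. By Lemma 2, given $\mathbf Z\in\mathbf t$, the variable $\psi_j(\mathbf Z)/h$ lies in an interval of length $T=\lambda_k/h\ge c$ and has density at most $C/T$.

For any real $b$, the set $\{\theta:|\sin\theta-b|\le\kappa\}$ has measure at most $C\sqrt\kappa$ in each period. Its conditional probability is thus at most $C\sqrt\kappa\,(1+T)/T$, which is below $1/2$ for a small fixed $\kappa$. So $\mathrm{Var}(f_j\mid\mathbf t)\ge ch^{2s}$. Summing over nodes and using (9), we get

$$\max_j\mathbb E\|f_j-Pf_j\|^2\ge c\,2^{-2is/r}\,\mathbb P(K=i). \tag{11}$$

Since $\|f_j\|\le Lh^s$, inequality (10) yields $\max_j\|f_j-\mathbb E\overline Y\|\ge c\,2^{-is/r}\,\mathbb P(K=i)$. Finally,

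$$\sum_{i=0}^m2^{-is/r}\,\mathbb P(K=i)=\big(p(F)+(1-p(F))2^{-s/r}\big)^m.$$

Choose $F$ to attain (1) and $i$ to give the largest term of this sum. Jensen's inequality completes the proof. ∎

The next bound adapts the argument of Lin and Jeon [11], who considered nonadaptive forests with rectangular nodes.

**Theorem 5.** For every $x\in\psi(\Omega)$, the estimation error is at least $c\,2^m/(n\,m^{k-1})$.

*Proof.* Write $x=\psi(z)$ and let

$$\Gamma=\bigcup_{\text{bases }B}\Big\{z'\in\Omega:\ \prod_{j\in B}|\psi_j(z')-\psi_j(z)|\le C_12^{-m}\Big\}.$$

Integrating in the coordinates $\psi_B$ gives $\mu(\Gamma)\le C2^{-m}m^{k-1}$. By Lemma 2, $\lambda_1\cdots\lambda_k\le C\mu(\mathbf t_m)\le C2^{-m}R_m$. For large $C_1$, Lemma 1 and Markov's inequality therefore show that $\mathbf t_m\subset\Gamma$ with probability at least $1/2$. By the Cauchy–Schwarz inequality,

$$\frac12\le\mathbb E\sum_i\mathbb E_\Theta[W_i]\,\mathbf 1\{\mathbf Z_i\in\Gamma\}\le\Big(\mathbb E\sum_i(\mathbb E_\Theta W_i)^2\Big)^{1/2}\big(n\mu(\Gamma)\big)^{1/2}.\qquad∎$$

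We always have $m\le\log_2n$ and $\rho_s^{2m}+2^m/n\ge n^{-\alpha(\rho_s)}$. So Theorems 4 and 5 bound the worst-case error below by

$$c\,n^{-\alpha(\rho_s)}(\log n)^{-k-1}$$

for every depth and subsample size. Together with Theorem 2, this proves (2). This lower bound is for the worst function in $\mathcal H$, whereas the one in [9] for centered forests holds for a fixed linear function.

The same estimates show what averaging the trees contributes.

**Corollary 3 (Single trees).** With the best depth and subsample size, the worst-case error of one median tree is $n^{-\alpha(\sqrt{\rho_{2s}})+o(1)}$.

*Proof.* By Lemma 1, the estimation error $\sigma^2\mathbb E[1/N]$ lies between $\sigma^22^m/n_0$ and $3\sigma^22^m/n_0$. By Theorem 1 with exponent $2s$, the approximation error is at most $L^2\mathbb E[\mathrm{diam}(\mathbf t_m)^{2s}]\le C(\rho_{2s}+\epsilon)^m$. It is at least $\mathbb E\|f-Pf\|^2$, and by (11) this is at least $c\rho_{2s}^m/m$ for some $f\in\mathcal H$. Optimize these bounds over $m$ and $n_0\le n$. ∎

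For Lipschitz regression with $k=2$, the thresholds are explicit. Let $p^*$ be the largest total probability of a set of features that are monotone functions of one another. Then $\rho_1^\circ=(1+p^*)/2$ and $\rho_2^\circ=(1+3p^*)/4$. A single tree has the minimax exponent if and only if $p^*\le1/3$, and the forest has it if and only if $p^*\le\sqrt2-1$.

With uniform split probabilities, the features $(Z_1,Z_2)$ have $p^*=1/2$, and neither method is optimal. The features $(Z_1,Z_2,Z_1+Z_2)$ have $p^*=1/3$, and both reach the minimax exponent. The features $(Z_1,Z_1,Z_2,Z_2,Z_1+Z_2)$ have $p^*=2/5$, and only the forest does.

## A Supplementary results

*Proof of Lemma 1.* Each daughter of a node with $N$ points has $N'\le N/2$ points, and $N'+1\ge\lfloor(N+1)/2\rfloor$. The count $N_l$ at level $l$ therefore satisfies $N_l\le n_02^{-l}$ and

$$N_l+1\ge\lfloor(n_0+1)2^{-l}\rfloor\ge2^{m+1-l}.$$

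Since $\lfloor y\rfloor-1\ge y/3$ for $y\ge2$, the bounds on $N=N_m$ follow.

Suppose that, given the earlier splits, the points of $\mathbf t_l$ are i.i.d. from $\mu(\cdot\mid\mathbf t_l)$. Each feature has a continuous distribution. So, given the order statistic at which we cut, the points on either side are i.i.d. from the law conditioned on that side. This proves the second claim by induction.

The fraction $\xi$ of mass to the left of the cut has conditional law $\mathrm{Beta}(\lfloor N_l/2\rfloor+1,\lceil N_l/2\rceil)$, for which $\mathbb E(2\xi-1)^2\le1/(N_l+1)$. Whichever side contains $z$, we have $|2q_{l+1}-1|=|2\xi-1|$. By convexity, $(1+\Lambda u)^a\le1+(1+\Lambda)^au$ on $[0,1]$. Successive conditioning gives

$$\mathbb E[R_m^a]\le\prod_{l=0}^{m-1}\big(1+(1+\Lambda)^a2^{-(m+1-l)/2}\big)\le\exp\big(2(1+\Lambda)^a\big).\qquad∎$$

The remaining proofs use the following consequence of Assumption 1.

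**Fact.** If $I$ is independent and $j\in\mathrm{cl}(I)$, then $\psi_j$ is a $C^1$ function of $\psi_I$, defined on all of $\mathbb R^{|I|}$. Each partial derivative of this function is either identically zero or never zero.

To see this, extend $I$ to a basis $B$. The partial derivatives of $\psi_j\circ\psi_B^{-1}$ are the coefficients of $\nabla\psi_j$ in the basis $(\nabla\psi_i)_{i\in B}$. The $i$th coefficient is nonzero exactly when replacing $i$ by $j$ in $B$ gives a basis. This condition does not depend on the point, and it fails for $i\notin I$.

In particular, two maximal independent subsets of a flat give coordinates that differ by a $C^1$ diffeomorphism. Also, for every cell,

$$\lambda_i\le w_j\le C\lambda_i\qquad\text{for }j\in F_i\setminus F_{i-1}. \tag{12}$$

The lower bound holds by the choice of $j_i$. The upper bound holds because $\psi_j$ is a function of $\psi_{j_1},\dots,\psi_{j_i}$ that is Lipschitz on bounded sets.

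We *rescale* a cell by using the coordinates $y_i=(\psi_{j_i}-a_{j_i})/\lambda_i$ and regarding $u_j=(\psi_j-a_j)/w_j$ as a function of $y\in\mathbb R^k$. The rescaled cell is $\{y:0\le u_j(y)\le1\text{ for all }j\}\subset[0,1]^k$.

**Lemma 4.** Every sequence of cells has a subsequence along which $(j_1,\dots,j_k)$ is constant, all $a_j$ and $w_j$ converge, and each $u_j$ converges locally in $C^1$ to a function $u_j^*$ whose gradient never vanishes. The set

$$Q=\{y:0\le u_j^*(y)\le1\text{ for all }j\}$$

has positive volume, and the indicators of the rescaled cells converge almost everywhere to $\mathbf 1_Q$.

*Proof.* Pass to a subsequence on which $B=(j_1,\dots,j_k)$ is constant and $a_j\to a_j^*$, $w_j\to w_j^*$. Write $\phi_j=\psi_j\circ\psi_B^{-1}$ and $\lambda y=(\lambda_iy_i)_i$. For $j\in F_i\setminus F_{i-1}$,

$$\partial_lu_j(y)=\frac{\lambda_l}{w_j}\,\partial_l\phi_j(a_B+\lambda y), \tag{13}$$

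and this vanishes for $l>i$. For $l\le i$ the ratios $\lambda_l/w_j$ are bounded by (12), so we may assume that they converge. Each $u_j$ vanishes somewhere in $[0,1]^k$, so a further subsequence converges locally in $C^1$. By (12) and the Fact, $\partial_iu_j^*$ never vanishes. The level sets of $u_j^*$ are therefore null, which gives the convergence of the indicators. Since each $u_j$ attains both $0$ and $1$ on the rescaled cell, each $u_j^*$ attains both on $Q$.

It remains to show that $Q$ has an interior point. Fix $y^0\in Q$, and let $A$ be the set of $j$ with $u_j^*(y^0)\in\{0,1\}$. For $j\in A$, let $v_j$ be whichever of $u_j^*$ and $1-u_j^*$ vanishes at $y^0$. Then $v_j\ge0$ on $Q$, and $v_j$ is not identically zero on $Q$.

If all these $v_j$ have positive derivative at $y^0$ in a common direction, a short step in that direction reaches an interior point. Otherwise, Gordan's theorem of the alternative gives a nonempty $I\subset A$ and $c_j>0$ with

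$$\sum_{j\in I}c_j\nabla v_j(y^0)=0. \tag{14}$$

Take $I$ minimal. Every proper subfamily of these gradients is then linearly independent, since subtracting a multiple of a second relation would shorten (14). We show that (14) is impossible.

Let $i_0$ be the number of indices with $\lambda_i\to0$. For $j\in F_{i_0}$, formula (13) shows that $u_j^*$ is an affine function of $y_1,\dots,y_{i_0}$. For $j\notin F_{i_0}$ we have $w_j^*>0$, and $u_j^*$ depends only on the remaining coordinates. These coordinates parametrize the fiber

$$\Sigma=\{z:\psi_{j_i}(z)=a_{j_i}^*\text{ for }i\le i_0\},$$

and $u_j^*$ is the restriction of $(\psi_j-a_j^*)/w_j^*$ to $\Sigma$. By minimality, $I$ is contained in $F_{i_0}$ or is disjoint from it.

In the first case $\sum_{j\in I}c_jv_j\equiv0$. Every $v_j$ with $j\in I$ then vanishes on $Q$, a contradiction.

In the second case fix $e\in I$. Restricting a differential to $\Sigma$ amounts to taking it modulo those of $\psi_{j_1},\dots,\psi_{j_{i_0}}$. So the set $\{j_1,\dots,j_{i_0}\}\cup(I\setminus\{e\})$ is independent, and its closure contains $e$. By the Fact, on $\Sigma$ we have $v_e=H((v_j)_{j\in I\setminus\{e\}})$, where $H$ is defined everywhere, $H(0)=0$, and each partial derivative of $H$ has constant sign. By (14), $\partial_jH(0)=-c_j/c_e<0$. So $H$ decreases in every argument, and $v_e\le0$ on $Q$. This is again a contradiction. ∎

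*Proof of Lemma 2.* The statement about the diameter follows from (12). For every basis $B$, the density of $\psi_B(\mathbf Z)$ is bounded above and below on $\psi_B(\Omega)$. By Lemma 4, the volumes of rescaled cells are bounded away from zero. Hence $\mu(\mathbf t)\asymp\lambda_1\cdots\lambda_k$.

The projection of a rescaled cell onto its first $k-r$ coordinates has volume at most one. By Fubini's theorem, this volume is at least that of the rescaled cell. The change of coordinates to $\psi_{I_{F_{k-r}}}$ has Jacobian bounded above and below on compact sets. So $\mathrm{sh}_{F_{k-r}}(\mathbf t)\asymp\lambda_1\cdots\lambda_{k-r}$, and division gives the estimate for $V_r$. The last claim follows from the monotonicity of the $\lambda_i$. ∎

*Proof of Lemma 3.* Suppose the lemma fails for some $\epsilon$. Then there is a sequence of counterexamples $(\mathbf t,\mathbf t')$ with

$$\lambda_{k-r+1}(\mathbf t)/\lambda_{k-r}(\mathbf t)\to\infty,\qquad\mu(\mathbf t')/\mu(\mathbf t)\to\tfrac12.$$

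We may assume that $r$, $j$ and the side of the cut are fixed, and that the cells $\mathbf t$ converge as in Lemma 4. Put $F=F_{k-r}(\mathbf t)$. Widths are bounded, so $\lambda_{k-r}(\mathbf t)\to0$.

*The flat does not change.* Each $\lambda_i(\mathbf t')$ is at most $\lambda_i(\mathbf t)$, and by Lemma 2 the two products over $i$ are comparable. Hence $\lambda_i(\mathbf t')\ge c\lambda_i(\mathbf t)$ for all $i$. For $e\in F$ we eventually have

$$w_e(\mathbf t')\le C\lambda_{k-r}(\mathbf t)<\lambda_{k-r+1}(\mathbf t'),$$

so $e\in F_{k-r}(\mathbf t')$. Nested flats of equal rank coincide, and therefore $F_{k-r}(\mathbf t')=F$.

*The limit is a product.* Rescale both cells with the coordinates of $\mathbf t$, and write $y=(y',y'')\in\mathbb R^{k-r}\times\mathbb R^r$. For $e\in F$, the functions $u_e$ and $u_e^*$ depend only on $y'$. For $e\notin F$, (12) and (13) show that $u_e^*$ depends only on $y''$. Thus $Q=Q'\times Q''$.

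The daughter adds one constraint, $u_j\le\theta$ or $u_j\ge\theta$, and we may assume that $\theta\in[0,1]$ converges. Its indicator then converges almost everywhere to that of a product $D'\times D''$. We have $D''=Q''$ if $j\in F$, and $D'=Q'$ if $j\notin F$.

Extend the density of $\psi_B(\mathbf Z)$ from $\psi_B(\Omega)$ to a positive continuous function $g$ on $\mathbb R^k$. Since $\lambda_{k-r}\to0$, the functions $g(a_B+\lambda y)$ converge uniformly on $[0,1]^k$ to a positive function $\gamma(y'')$. Writing $|\cdot|$ for volume, we obtain

$$|D'|\int_{D''}\gamma=\frac12\,|Q'|\int_{Q''}\gamma>0.$$

So $|D'|/|Q'|$ equals $1/2$ if $j\in F$ and $1$ if $j\notin F$.

*The shadows converge.* The projection of the rescaled $\mathbf t$ onto $y'$ lies in $\{y':0\le u_e\le1\text{ for }e\in F\}$, whose volume tends to $|Q'|$. Conversely, $|Q''|>0$, so by Fubini's theorem almost every point of $Q'$ eventually belongs to this projection. Its volume therefore tends to $|Q'|$. In the same way, the volume of the daughter's projection tends to $|D'|$.

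Before rescaling, both projections shrink to one point. The continuous Jacobian of the change of coordinates to $\psi_{I_F}$ thus cancels in the limit, and $\mathrm{sh}_F(\mathbf t')/\mathrm{sh}_F(\mathbf t)\to|D'|/|Q'|$. It follows that $V_r(\mathbf t')/V_r(\mathbf t)$ tends to $1$ if $j\in F$ and to $1/2$ otherwise. This contradicts the choice of the sequence. ∎

## References

[1] J. Bettinger and F. Portier. A new look at forests: the double bootstrap random forest. arXiv:2612.09941, 2026.

[2] J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.

[3] G. Biau. Analysis of a random forests model. *Journal of Machine Learning Research* 13, 2012.

[4] L. Breiman. Random forests. *Machine Learning* 45, 2001.

[5] S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. *STOC*, 2008.

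[6] R. Duroux and E. Scornet. Impact of subsampling and tree depth on random forests. *ESAIM: Probability and Statistics* 22, 2018.

[7] A. Eskin and G. Margulis. Recurrence properties of random walks on finite volume homogeneous manifolds. In *Random Walks and Geometry*, de Gruyter, 2004.

[8] A. Eskin, G. Margulis and S. Mozes. Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. *Annals of Mathematics* 147, 1998.

[9] J. M. Klusowski. Sharp analysis of a simple model for random forests. *AISTATS*, 2021. arXiv:1805.02587.

[10] S. Kpotufe. Escaping the curse of dimensionality with a tree-based regressor. *COLT*, 2009.

[11] Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association* 101, 2006.

[12] T. Mei, Y. Fan, M. Leng and J. Lv. CART random forests as sequential allocation over random opportunity sets: a stochastic-control theory of ensemble risk. arXiv:2605.26675, 2026.

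[13] J. Mourtada, S. Gaïffas and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics* 48, 2020.

[14] E. O'Reilly and N. M. Tran. Minimax rates for high-dimensional random tessellation forests. *Journal of Machine Learning Research* 25, 2024.

[15] C. Revelas, O. Boldea and B. J. M. Werker. When do random forests work? arXiv:2504.12860, 2025.

[16] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1982.

[17] S. S. Vempala. Randomly-oriented $k$-d trees adapt to intrinsic dimension. *FSTTCS*, 2012.
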